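# The Cost of Classifying Consistently

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier reads a text for a language from a known class and has to find out, in the limit, which of $n$ given numbers belong to that language. It is consistent if each of its guesses is true of some language in the class that contains the data seen so far. Let $m(n)$ be the number of mind changes that consistent classifiers, not necessarily computable, need for the hardest choice of $n$ numbers. Jain, Martin and Stephan gave a class with $m(n)=2^n-1$. We show that if $m(d)<d$ for a single $d\ge 2$, then $m(n)=O(n^{d-2}+\log n)$, and that this order is attained for every $d$. The threshold is sharp, as $m(d)=d$ is compatible with $m(n)\ge 2^{n-d}-1$. Moreover, $m$ is either bounded or at least logarithmic. This is the only gap below $2^n$ among rates $f$ for which $f(n)$, $f(n)/n$ and $f(n)/2^n$ are eventually monotone. We also characterise all superlinear functions $m$ up to asymptotic equality.

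**Keywords.** Inductive inference; Multiclassification; Consistency; Mind changes; Sauer–Shelah lemma.

## 1 Introduction

In identification in the limit [Gol67], a learner has to find a description of a language from an enumeration of its members. Jain, Martin and Stephan [JMS13] studied a more modest goal. Their classifier is given finitely many numbers, and has to converge to the correct answers to the membership questions for those numbers. Without further constraints, $n$ questions never need more than $n$ mind changes: one answers "no" for each number until it appears.

Consistency changes this. A consistent classifier may only give answers that are jointly true of some language in the class containing the current data. Data that are not among the numbers asked about can then rule out combinations of answers one at a time. In this way, Theorem 12 of [JMS13] forces every consistent classifier through all $2^n$ combinations, by an argument that makes no use of computability. Theorem 21 of that paper shows by diagonalisation that, for computable consistent classifiers, the number of mind changes can be placed between $f(n)$ and $3(f(n)+2)$ for any strictly increasing $f$.

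We ask what consistency itself can cost. We therefore allow the general, possibly noncomputable, classifiers of [JMS13], and write $m(n)$ for the number of mind changes they need on $n$ questions. Our lower bounds hold for computable classifiers as well. The upper bounds that we prove for arbitrary classes concern general classifiers.

The main result is a threshold. If one mind change can be saved on the trivial bound for some number $d\ge2$ of questions, that is, if $m(d)<d$, then
$$m(n)=O(n^{d-2}+\log n).$$
We give examples of this order for every $d$, and examples with $m(d)=d$ whose cost is exponential. The statement has the form of the Sauer–Shelah lemma [Sau72, She72]. It does not follow from that lemma, because its hypothesis puts no bound on the number of possible combinations of answers.

The closest methods we know come from learning with equivalence queries. Balcázar, Castro, Guijarro and Simon [BCGS02] bounded the number of queries from below and from above using the size of minimal unrealisable samples, and Hanneke, Livni and Moran [HLM21] obtained a nearly optimal bound for infinite classes. We adapt two arguments from this line of work, at places indicated below. Their upper bounds involve the size or the Littlestone dimension of the whole class, and both may be infinite here. For another measure of performance on $n$ points known in advance, the number of mistakes in transductive online learning, Hanneke, Moran and Shafer [HMS23] showed that only the rates $\Theta(1)$, $\Theta(\log n)$ and $n$ occur. Consistent classification also has a gap below $\log n$, but it has a continuum of rates above.

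The paper is organised as follows. Section 2 gives the definitions and two examples. Section 3 proves the threshold result, Theorem 10, and the gap below $\log n$, Theorem 11. Section 4 describes how to turn finite games into classes of languages. Theorem 14 uses this to show that Theorem 10 is optimal within a factor $2+o(1)$ for each $d\ge3$. Section 5 constructs classes with prescribed costs. In particular, Corollary 18 characterises the superlinear costs up to asymptotic equality and shows that the threshold is sharp, and Corollary 20 determines which regular growth rates occur.

## 2 Definitions and examples

### 2.1 General notation

A *language* is a recursively enumerable subset of $\mathbb N$. A *text* for a language is an infinite sequence that lists exactly its members, possibly with repetitions and pauses. The set of numbers occurring in a finite sequence $\sigma$ is $\mathrm{cnt}(\sigma)$. A class is *finitely learnable* if some computable learner, on every text for a member of the class, issues exactly one conjecture, and that conjecture is an index for the language. We write $Y+v$ for $Y\cup\{v\}$ and $Y-v$ for $Y\setminus\{v\}$.

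Throughout, $\mathcal L$ is a nonempty class of languages. A finite set is *admissible* if it is included in a member of $\mathcal L$. A *task* is a finite set $S\subseteq\mathbb N$, and a *hypothesis* for it is a subset of $S$. In the notation of [JMS13], these stand for a sequence of membership predicates and a sequence of truth values. For admissible $D$, let
$$\mathrm{Hyp}_S(D)=\{L\cap S \mid D\subseteq L\in\mathcal L\}.$$
We say that $D$ *refutes* a hypothesis $p$ if $p\notin \mathrm{Hyp}_S(D)$.

### 2.2 Classification and its cost

**Definition 1** ([JMS13]). A *classifier* is a function $C$, not necessarily computable, that assigns a hypothesis $C(\sigma,S)\subseteq S$ to a finite sequence $\sigma$ and a task $S$.

It *succeeds* on $S$ if its outputs converge to $L\cap S$ on every text for every $L\in\mathcal L$.

It is *consistent* if $C(\sigma,S)\in\mathrm{Hyp}_S(\mathrm{cnt}(\sigma))$ whenever $\mathrm{cnt}(\sigma)$ is admissible.

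It is *strongly consistent* if it is consistent and, for every such $\sigma$, there are a language $K\supseteq\mathrm{cnt}(\sigma)$ and a task $S_0$ with $C(\sigma,S)=K\cap S$ for all tasks $S\supseteq S_0$.

It is *conservative* if, on admissible data, it gives up a hypothesis only when the data refute it.

A *mind change* is a change of output from one initial segment of a text to the next. We count mind changes on texts for members of $\mathcal L$, or equivalently on finite sequences with admissible content. Counting them on all sequences would make no difference, since a classifier can freeze its output on inadmissible data. Wherever we claim computability, admissibility is decidable.

**Definition 2.** Let $m_S$ be the least bound on the number of mind changes with which a consistent classifier succeeds on $S$. The *cost* of $\mathcal L$ is the function $m(n)=\max\{m_S \mid |S|=n\}$. We put $h(n)=m(n)+1$.

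These numbers are finite by the following observation.

**Proposition 3.** *We have $h(0)=1$ and $h(n)\le h(n+1)\le 2h(n)$ for all $n$.*

*Proof.* Clearly $m_\emptyset=0$. Let $x\notin S$. Intersecting hypotheses with $S$ shows that $m_S\le m_{S+x}$.

Conversely, take a consistent classifier that succeeds on $S$. When it outputs $p$, output $p$ on the task $S+x$ if this is not refuted, and output $p+x$ otherwise. The new classifier is consistent. It succeeds: if $x$ is not in the target, then the target itself supports the first choice in the limit, and if $x$ is in the target, then the first choice is refuted once $x$ appears. While $p$ stays the same, the new classifier changes its mind at most once. Hence $m_{S+x}\le 2m_S+1$. $\square$

We need a measure of how many hypotheses can be refuted in succession. It is of the same kind as the measures in [Lit88, LS06].

**Definition 4.** The *rank* $r_S(D)\in\mathbb N$ of an admissible set $D$ is determined by the following rule: $r_S(D)\ge t+1$ iff every $p\in\mathrm{Hyp}_S(D)$ is refuted by some admissible $D'\supseteq D$ with $r_S(D')\ge t$. A hypothesis $p\in\mathrm{Hyp}_S(D)$ is *optimal* at $D$ if every admissible $D'\supseteq D$ that refutes it has smaller rank than $D$.

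Thus the rank is the number of refutations under best play, when one player proposes unrefuted hypotheses and an opponent refutes them by enlarging the data. It is less than $|\mathrm{Hyp}_S(D)|$, and optimal hypotheses exist. Induction on $t$ shows that enlarging $D$ cannot raise the rank, and that enlarging $S$ cannot lower it. A consistent classifier must give up refuted hypotheses, so $r_S(\emptyset)\le m_S$.

### 2.3 Illustrative examples

The first example shows that a small cost does not limit the number of hypotheses.

**Example 5.** Let $\mathcal L$ consist of $2\mathbb N$ and, for every finite $F\subseteq2\mathbb N$, the set $F$ together with an odd number that codes $F$. A classifier can output $2\mathbb N\cap S$ until an odd number appears, and then give the correct answer. So $m(n)\le1$ for all $n$, although $\mathrm{Hyp}_S(\emptyset)$ is the whole power set of $S$ for every task $S\subseteq2\mathbb N$.

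The second example has $m(2)<2$ and unbounded cost.

**Example 6.** Identify $\mathbb N$ with the set of finite ternary strings. For every infinite ternary sequence that is eventually $0$, let $\mathcal L$ contain the set of its prefixes. Consider a task $\{a,b\}$.

If $a$ and $b$ are incomparable, output $\emptyset$ until a datum extends one of them. This is consistent, because at least one of the three continuations of any string leads to neither $a$ nor $b$. If $a$ is a prefix of $b$, output $\{a,b\}$ until a datum incomparable with $b$ appears. In both cases the awaited datum settles both answers, and the first hypothesis is correct if no such datum appears. So $m(2)\le1$.

On the task consisting of all strings of length at most $t$, an opponent can refute $t$ hypotheses by extending the longest datum one letter at a time. So $m$ is unbounded.

## 3 Small tasks versus large tasks

We begin with a way of forcing mind changes. It is a version for positive data of the adversary argument in [BCGS02].

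**Proposition 7.** *Let $N$ be a finite inadmissible set, and let $D$ be such that $D\cup(N-z)$ is admissible for all $z\in N$. Let $v\in N$ and $I\subseteq Y=N-v$. Suppose that a consistent classifier, working on a task that includes $Y\setminus I$, has read a sequence with content $D\cup I$. Then it makes at least $|Y\setminus I|$ further mind changes on some continuation with admissible content.*

*Proof.* If the current hypothesis omits a member of $Y\setminus I$, then that member has not appeared yet, and we present it. Otherwise, every language that contains the data and agrees with the hypothesis includes $Y$, and so omits $v$. Then $v$ has not appeared yet, and we present $v$.

In both cases a new member of $N\setminus I$ refutes the hypothesis. Since $N\setminus I$ has $|Y\setminus I|+1$ members, the data stay admissible for $|Y\setminus I|$ steps. $\square$

When $m(d)<d$, an inadmissible set of size $d$ can thus use up all the mind changes that are available. We give such sets a name.

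**Definition 8.** Fix $d\ge2$. A set $N$ of size $d$ is *critical at* a finite set $D$ if $N$ is inadmissible and $D\cup(N-z)$ is admissible for all $z\in N$. A set of size $d-1$ is *hot at* $D$ if it is included in a set that is critical at $D$.

Both properties are preserved when $D$ is replaced by a subset. If $Y$ is hot at $D$, then $D\cup Y$ is admissible and $D\cap Y=\emptyset$.

**Proposition 9.** *Suppose that $d\ge2$ and $m(d)<d$.*

1. *Every finite inadmissible set has an inadmissible subset of size at most $d$.*
2. *Let $D$ be admissible, and let each $p\in\mathrm{Hyp}_S(D)$ be refuted by an admissible $D_p\supseteq D$. Then $\bigcup_p D_p$ has an inadmissible subset of size at most $d$.*
3. *If $Y$ is hot at $D$ and hot at $\{u\}$, then $D\cup Y\cup\{u\}$ is admissible.*
4. *For every task $S$, we have $m_S\le r_S(\emptyset)+2d$.*

*Proof.* Let $C$ be a consistent classifier that succeeds with fewer than $d$ mind changes on every task of size $d$.

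For part 1, suppose that a minimal inadmissible set $N$ has more than $d$ members. Apply Proposition 7 with $D=\emptyset$ and $|Y\setminus I|=d$. This forces $d$ mind changes on the task $Y\setminus I$, a contradiction.

For part 2, if some $L\in\mathcal L$ included the union, then $p=L\cap S$ would not be refuted by $D_p$. So the union is inadmissible, and part 1 applies.

For part 3, run $C$ on the task $Y+u$, which has size $d$. Starting from the empty sequence, present a member of $Y$ omitted by the current hypothesis, for as long as there is one. This gives a sequence $\sigma$ with content $I\subseteq Y$, on which $C$ has made at least $|I|$ mind changes and ends with a hypothesis $p\supseteq Y$.

Continue $\sigma$ by listing $D$. If $C$ changed its mind on the way, then Proposition 7 would bring the total to at least $|I|+1+|Y\setminus I|=d$. So $C$ keeps $p$, and $I\cup D$ does not refute $p$. For the same reason $C$ keeps $p$ when $\sigma$ is continued by $u$ instead, and so $u\in p$. Hence $p=Y+u$, and some member of $\mathcal L$ includes $D\cup Y\cup\{u\}$.

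For part 4, we may assume that $|S|\ge d$, as otherwise $m_S\le m(d)$. Call $\sigma$ *settled* if $C(\sigma,T)=\mathrm{cnt}(\sigma)\cap T$ for all $T\subseteq S$ of size $d$. Almost all initial segments of a text for a member of $\mathcal L$ are settled. On these segments, $\mathrm{cnt}(\sigma)\cap S$ takes at most $d$ values. Indeed, given $d+1$ increasing values, we could form $T$ from one element of each successive difference, and $C$ would make $d$ mind changes on $T$.

Define a classifier for $S$ by the first of the following rules that applies.

- If $\sigma$ is settled and $\mathrm{cnt}(\sigma)\cap S$ is not refuted, output $\mathrm{cnt}(\sigma)\cap S$.
- If there is a previous hypothesis and it is not refuted, keep it.
- Output an optimal hypothesis.

This classifier is consistent, and it succeeds by the first rule. A hypothesis adopted under the first rule is left only when it is refuted or when $\mathrm{cnt}(\sigma)\cap S$ has grown, so there are at most $d$ such adoptions. Every mind change is such an adoption, or follows the refutation of a hypothesis so adopted, or follows the refutation of a hypothesis adopted under the third rule. The last event lowers the rank, and so occurs at most $r_S(\emptyset)$ times. $\square$

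We now prove the threshold result. The difficulty is that the data which refute hypotheses may lie outside the task, and their number is not bounded in terms of $n$. We use part 3 of Proposition 9 to represent such data by polynomially many objects inside the task.

**Theorem 10.** *Suppose that $d\ge2$ and $m(d)<d$. Then for all $n\ge1$,*
$$m(n)\le 2\sum_{i=0}^{d-2}\binom ni+2d^2\ln n+2d .$$

*Proof.* Fix a task $S$ of size $n$. A *configuration* consists of a set $Y\subseteq S$ and, for each $y\in Y$, a set $Y_y$ with $Y-y\subseteq Y_y\subseteq S$, subject to two conditions:

- $Y$ and all $Y_y$ have size $d-1$;
- for some $v\notin Y$, the set $Y+v$ is inadmissible and every $Y_y$ is hot at $\{v\}$.

The witness $v$ is not part of the configuration. Hence there are at most $n^{2(d-1)}$ configurations. A configuration is *alive at* $D$ if $Y$ and all $Y_y$ are hot at $D$. Let $c(D)$ be the number of configurations alive at $D$. It cannot increase as $D$ grows.

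*Claim 1. If $W$ is finite and one configuration is alive at $\{u\}$ for every $u\in W$, then $W$ is admissible.*

Take a witness $v$ for the configuration, put $N=Y+v$, and let $u\in W$. The set $(N-v)+u$ is admissible because $Y$ is hot at $\{u\}$. For $y\in Y$, the set $Y_y$ is hot both at $\{v\}$ and at $\{u\}$. By Proposition 9(3), $Y_y\cup\{v,u\}$ is admissible, and it includes $(N-y)+u$. So $N$ is critical at $\{u\}$.

Next, suppose that $N$ is critical at both $E$ and $\{u\}$. Then each $N-z$ is hot at both, so $N$ is critical at $E+u$ by Proposition 9(3). By induction, $N$ is critical at $W$ if $W\ne\emptyset$. This proves the claim.

*Claim 2. If $c(D)>0$, then there is $p\in\mathrm{Hyp}_S(D)$ such that $c(D')\le(1-1/d)\,c(D)$ for every admissible $D'\supseteq D$ that refutes $p$.*

Otherwise each $p$ is refuted by an admissible $D_p\supseteq D$ with $c(D_p)>(1-1/d)\,c(D)$. By Proposition 9(2), some inadmissible set $W$ is covered by at most $d$ of the sets $D_p$. Each of them loses fewer than $c(D)/d$ of the configurations alive at $D$. So one configuration is alive at all of them, and hence at $\{u\}$ for every $u\in W$. This contradicts Claim 1.

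For the remaining case we use two more counters. Let $a(D)$ be the number of nonempty $Z\subseteq S$ of size at most $d-2$ such that $D\cup Z$ is admissible. Let $b(D)$ be the number of sets of size $d-2$ that are included in some subset of $S$ hot at $D$. Neither counter can increase as $D$ grows.

*Claim 3. Let $D$ be admissible with $c(D)=0$, and let $p$ be maximal under inclusion in $\mathrm{Hyp}_S(D)$. If an admissible $D'\supseteq D$ refutes $p$, then $a(D')<a(D)$ or $b(D')<b(D)$.*

By maximality of $p$, the set $D'\cup p$ is inadmissible. Choose an inadmissible subset $N$ of size at most $d$, and put $Y=N\setminus D'$. Then $Y\subseteq p$, so $D\cup Y$ is admissible and $Y\neq N$. On the other hand, $D'\cup Y$ is inadmissible.

Suppose that $a(D')=a(D)$. Then $D'\cup Z$ is admissible for all $Z\subseteq Y$ of size at most $d-2$. It follows that $|Y|=d-1$, that $N=Y+v$ for some $v\in D'$, and that $N$ is critical at $D$. So $Y$ is hot at $D$.

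If also $b(D')=b(D)$, then each $Y-y$ is included in some $Y_y\subseteq S$ that is hot at $D'$. These sets are hot at $\{v\}$ and at $D$. Together with $Y$ they form a configuration alive at $D$, contrary to $c(D)=0$. This proves the claim.

Now let a player follow Claim 2 while $c$ is positive, and Claim 3 afterwards. At most $1+2d(d-1)\ln n$ hypotheses of the first kind are refuted. The number of refuted hypotheses of the second kind is at most
$$a(\emptyset)+b(\emptyset)\le\sum_{i=1}^{d-2}\binom ni+\binom n{d-2}.$$
The sum of these two bounds is an upper bound on $r_S(\emptyset)$, and Proposition 9(4) completes the proof. $\square$

Proposition 9 also shows that an unbounded cost cannot grow very slowly.

**Theorem 11.** *For every class, $m$ is bounded or $m(n)=\Omega(\log n)$.*

*Proof.* Suppose that $m$ is unbounded. We may assume that $m(d)<d$ for some $d\ge2$, as otherwise there is nothing to prove. By Proposition 9(4), the ranks $r_S(\emptyset)$ are unbounded.

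We show by induction on $t$ that if $r_S(D)\ge t$, then $r_T(D)\ge t$ for some task $T$ with $|T|\le d+d^2+\dots+d^t$. For $t=0$, take $T=\emptyset$.

For $t>0$, refute each $p\in\mathrm{Hyp}_S(D)$ by an admissible $D_p\supseteq D$ with $r_S(D_p)\ge t-1$. Let $W\subseteq\bigcup_pD_p$ be inadmissible with $|W|\le d$. For each $u\in W$, let $E_u$ be one of the sets $D_p$ that contain $u$, and let $T_u$ be the task which the induction hypothesis gives for $E_u$ and $t-1$. Put $T=W\cup\bigcup_{u\in W}T_u$. Every $q\in\mathrm{Hyp}_T(D)$ omits some $u\in W$. It is then refuted by $E_u$, and $r_T(E_u)\ge t-1$. So $r_T(D)\ge t$.

Taking $D=\emptyset$ gives $m(d^{t+1})\ge t$ for all $t$. $\square$

By Theorems 10 and 11, the class of Example 6 has cost $\Theta(\log n)$. So the order of the bound in Theorem 10 is optimal for $d=2$.

## 4 Games versus classes

The proof of Theorem 12 in [JMS13] uses auxiliary data whose only purpose is to exclude hypotheses. We use the same idea, but restrict which sets of hypotheses may be left over. The restriction has to keep small tasks easy while large tasks stay hard.

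For a family $P$ of sets, write $P^A=\{B\in P\mid A\subseteq B\}$ and $P|S=\{B\cap S\mid B\in P\}$.

**Definition 12.** A *system* on a finite set $X$ is a collection of nonempty families of subsets of $X$, called *positions*, with the following closure property: if $P$ is a position, then so are $\{B\}$ for every $B\in P$, and $P^A$ whenever it is nonempty.

For $S\subseteq X$, the rank $\rho_S(P)$ is defined as in Definition 4: $\rho_S(P)\ge t+1$ iff for every $p\in P|S$ there is a position $P'\subseteq P$ with $p\notin P'|S$ and $\rho_S(P')\ge t$. Optimal hypotheses are defined accordingly.

As before, the rank cannot increase when the position shrinks. Applying the definition to an optimal hypothesis shows that every position of rank $t>0$ includes one of rank exactly $t-1$.

Suppose that for all $i$ from some point on, we have a system on a set $X_i$ of size $i$ and an initial position $Q_i$. We associate a class with these data. A *node* is a sequence
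$$v=\big((i,Q_i),(P_1,e_1),\dots,(P_l,e_l)\big),$$
where $l\ge0$, the $e_j$ are arbitrary natural numbers, and $Q_i\supsetneq P_1\supsetneq\dots\supsetneq P_l$ are positions. It is a *root* if $l=0$. Let $P(v)$ be the last position in $v$, and let $[v]$ be the set of nodes that are prefixes of $v$, including $v$ itself. Call $v$ a *leaf* if $|P(v)|=1$.

Code the nodes and the elements of the sets $X_i$ effectively by distinct numbers. *Block* $i$ consists of $X_i$ and the nodes that begin with $(i,Q_i)$. The *associated class* is
$$\mathcal L=\{B\cup[v]\mid v\text{ is a leaf and }P(v)=\{B\}\}.$$

A nonempty admissible set $D$ lies in one block $i$, and its nodes form a chain. Let $v(D)$ be the longest node in $D$, or the root of the block if $D$ has no node. Put
$$P(D)=P(v(D))^{D\cap X_i}.$$
This is a position, and it can only shrink as $D$ grows. Call a node $u$ *open at* $D$ if $u\notin[v(D)]$ and $D+u$ is admissible. Open nodes properly extend $v(D)$, and the set of open nodes can only shrink as $D$ grows.

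**Proposition 13.** *The associated class has the following properties.*

1. *Its members are finite, it is finitely learnable, and every consistent classifier succeeds on every task.*
2. *For every task $S$, we have $\emptyset\in\mathrm{Hyp}_S(\emptyset)$.*
3. *Let $D$ be a nonempty admissible subset of block $i$. If $D\subseteq L\in\mathcal L$, then $[v(D)]\subseteq L$ and $L\cap X_i\in P(D)$. Conversely, $(B\cup[v(D)])\cap S\in\mathrm{Hyp}_S(D)$ for all $B\in P(D)$ and all tasks $S$.*
4. *For every block $i$, we have $m(i)\ge\rho_{X_i}(Q_i)$.*

*Proof.* Each language contains exactly one leaf, from which it can be computed. This gives part 1. Part 2 holds because some block is disjoint from $S$.

The first half of part 3 follows from the definitions, as does the second half if $v(D)$ is a leaf. Otherwise, extend $v(D)$ by $(\{B\},e)$, choosing $e$ so that the new leaf is not in $S$.

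For part 4, take the task $X_i$ and present the root. Each time the opponent in Definition 12 moves to a position $P'$, present the previous node extended by $(P',0)$. $\square$

If the systems and initial positions are computable from $i$, then admissibility is decidable and $\mathrm{Hyp}_S(D)$ is computable. Indeed, only finitely many leaves need to be inspected, since all labels $e_j$ that occur in no node of $D\cup S$ can be replaced by a single such label.

Our first application shows that for $d\geq3$, the bound of Theorem 10 is optimal within a factor $2+o(1)$.

**Theorem 14.** *For every $d\ge3$ there is a finitely learnable class of finite languages with $m(d)<d$ and*
$$m(n)\ge\binom n{d-2}-O(n^{d-3}).$$

*Proof.* Put $k=d-2$. For $i\ge k+d$, the positions are the nonempty families $P$ of $k$-element subsets of $X_i$ that satisfy the following condition.

$(*)$ If $\bigcap P\subseteq A$ and $P^A\neq\emptyset$, then for every $T\subseteq X_i\setminus A$ with $|T|\le d$, some member of $P^A$ is disjoint from $T$.

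Families with one member satisfy $(*)$. If $P$ satisfies it, then so does each nonempty $P^{A'}$, because any $A\supseteq\bigcap P^{A'}$ includes both $A'$ and $\bigcap P$, and so $(P^{A'})^A=P^A$. Hence we have a system. Let $Q_i$ consist of all $k$-element subsets of $X_i$, and take the associated class.

*The lower bound.* On the task $X_i$, the opponent removes the proposed set and then prunes the family in the standard way. As long as there are $A$ with $P^A\ne\emptyset$ and $T\subseteq X_i\setminus A$ with $|T|\le d$ such that $T$ meets every member of $P^A$, he removes $P^A$. What remains is empty or a position.

In a pruning step we have $|A|<k$, and at most $d\,i^{k-|A|-1}$ sets are removed. Each $A$ is used at most once in the whole game. So pruning removes at most $kd\,i^{k-1}$ sets in total, and
$$m(i)\ge\rho_{X_i}(Q_i)\ge\binom ik-kd\,i^{k-1}-1 .$$

*Tasks of size $d$.* Let $|S|=d$. Put $K(\emptyset)=\emptyset$, and $K(D)=\big(\bigcap P(D)\big)\cup[v(D)]$ for nonempty admissible $D$. The set $K(D)$ is admissible and grows with $D$. By Proposition 13, and by $(*)$ with $A=\bigcap P(D)$, we have $K(D)\cap S\in\mathrm{Hyp}_S(D)$.

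*Case 1: $S$ is inadmissible.* On data $D$, output $K(D)\cap S$. These are increasing proper subsets of $S$, so there are at most $d-1$ mind changes.

*Case 2: $S$ is admissible.* Then $S$ lies in one block $i$ and its nodes form a chain. The classifier starts as if it had read the root of this block. If the first datum belongs to another block, it outputs $\emptyset$ from then on, with at most one mind change. Otherwise it keeps each hypothesis until it is refuted. Whenever it needs a hypothesis on data $D$, it chooses one as follows.

- If some node of $S$ is open at $D$, it takes the longest such node $w$ and some $L\in\mathcal L$ that includes $D+w$, and outputs $L\cap S$.
- If no node of $S$ is open at $D$, it outputs $K(D)\cap S$.

Suppose that a hypothesis chosen at $D$ is refuted at $D'$, and that $\bigcap P(D')=\bigcap P(D)$. If no node of $S$ were open at $D$, then $K(D')\cap S=K(D)\cap S$, and the hypothesis would not be refuted. So it was chosen by the first rule.

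Now $D'\cap X_i\subseteq\bigcap P(D')=\bigcap P(D)\subseteq L$, whereas $D'\not\subseteq L$. Hence $v(D')$ is not a prefix of $w$. A node of $S$ open at $D'$ would be both a prefix of $w$ and an extension of $v(D')$, so no node of $S$ is open from then on. This situation therefore arises at most once.

At every other refutation, $\bigcap P(D)$ has grown. This happens at most $k$ times. So there are at most $k+1=d-1$ mind changes. $\square$

## 5 Classes with prescribed costs

We now show that Proposition 3 is, up to small errors, the only restriction on superlinear costs. We need a game on $n$ elements that lasts for about $\alpha2^n$ rounds, although on any $s$ of the elements it lasts for little more than $\alpha2^s+s$ rounds.

A *down-set* is a family of sets closed under taking subsets. We use the Harris–Kleitman inequality [Har60, Kle66]: if $F$ and $F'$ are down-sets of subsets of a $t$-element set, then $|F|\,|F'|\le2^t\,|F\cap F'|$.

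**Definition 15.** Let $0<\alpha\le1$. A nonempty family $P$ of subsets of $X$ is *$\alpha$-thick* if the following holds whenever $\bigcap P\subseteq A$ and $P^A\neq\emptyset$: fewer than $\alpha2^{|X\setminus A|}$ of the sets $E$ with $A\subseteq E\subseteq X$ include no member of $P^A$.

The $\alpha$-thick families form a system, for the same reasons as in the proof of Theorem 14. The power set $2^X$ is one of its positions. Define a nondecreasing function $\Phi$ by
$$\Phi(x)=1\ \text{ for }x\le1,\qquad \Phi(x)=x+3\sqrt x\ \text{ for }x>1 .$$

**Proposition 16.** *Let $|X|=n$, let $M$ be an integer with $1\le M\le2^n$, and let $\alpha=M/2^n$. In the system of $\alpha$-thick families:*

1. *$\rho_X(2^X)\ge M-1$;*
2. *$\rho_S(P)+1\le\Phi(\alpha2^s)+s$ for every position $P$ and every $S\subseteq X$ of size $s$.*

*Proof.* For part 1, the opponent maintains the set $G$ of hypotheses proposed so far and a down-set $\Delta$, initially $2^X$. After each proposal he repeats the following step for as long as possible:

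> Choose $A\in\Delta$ with $|G\cap\Delta^A|\ge\alpha|\Delta^A|$, and remove $\Delta^A$ from $\Delta$.

He then moves to $P=\Delta\setminus G$. We have to show that $P$ is a position as long as $|G|\le M-1$.

The family $\Delta$ remains a down-set. The removed families are pairwise disjoint, so $|G|\ge\alpha(2^n-|\Delta|)$. As $|G|<\alpha2^n$, the family $\Delta$ is nonempty, and so $\emptyset\in\Delta$. The step does not apply to $A=\emptyset$, so $|G\cap\Delta|<|\Delta|$. Thus $P\ne\emptyset$.

Let $P^A\neq\emptyset$. Then $A\in\Delta$. Let $F$ consist of the sets between $A$ and $X$ that include no member of $P^A$. When sets between $A$ and $X$ are identified with subsets of $X\setminus A$, both $F$ and $\Delta^A$ are down-sets. A member of $\Delta^A\setminus G$ belongs to $P^A$ and so is not in $F$. Hence $F\cap\Delta^A\subseteq G$, and the Harris–Kleitman inequality gives
$$\frac{|F|}{2^{|X\setminus A|}}\le\frac{|F\cap\Delta^A|}{|\Delta^A|}\le\frac{|G\cap\Delta^A|}{|\Delta^A|}<\alpha .$$
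So $P$ is $\alpha$-thick.

For part 2, split $S$ into a set $J$ of size $j$, to be chosen later, and $R=S\setminus J$. For every $I\subseteq J$, fix a down-set $F_I$ of subsets of $I$ with exactly $\lceil\alpha2^{|I|}\rceil$ members.

Write $P$ for the current position. The player keeps a set $Y$ that is maximal under inclusion in $P|R$. She replaces it only when it drops out of $P|R$; until then it stays maximal. To make a proposal, she puts
$$A=Y\cup\bigcap P\quad\text{and}\quad I=J\setminus\bigcap P .$$
Then $P^A$ is nonempty, all its members meet $R$ in exactly $Y$, and $I\cap A=\emptyset$. At least a fraction $\alpha$ of the sets $E$ between $A$ and $X$ satisfy $E\cap I\in F_I$. By thickness, one of them includes some $B\in P^A$, and then $B\cap I\in F_I$. She proposes
$$B\cap S=Y\cup(J\setminus I)\cup(B\cap I).$$

A refuted hypothesis is never proposed again. So a maximal run of proposals with the same pair $(Y,I)$ has length at most $\lceil\alpha2^{|I|}\rceil$. At most $2^{s-j}$ runs begin with a new $Y$. Since $I$ can only shrink, the other runs have distinct values of $|I|$, all below $j$. Therefore
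$$\rho_S(P)+1\le2^{s-j}\lceil\alpha2^j\rceil+\sum_{l<j}\lceil\alpha2^l\rceil .$$

Let $x=\alpha2^s$. If $x\le1$, take $j=s$, which gives $1+s$. Otherwise choose $j$ with $2^{s-j}\le\sqrt x<2^{s-j+1}$. The right side is then at most $x+2^{s-j}+x/2^{s-j}+j\le x+3\sqrt x+s$. $\square$

Call $g:\mathbb N\to\mathbb N$ *moderate* if $g(0)=1$ and $g(n)\le g(n+1)\le2g(n)$ for all $n$. Proposition 3 says that $h$ is always moderate. The next result is an approximate converse. Its lower bound holds for all consistent classifiers, while its upper bound is met by a classifier that obeys further constraints.

**Theorem 17.** *For every moderate $g$ there is a finitely learnable class of finite languages such that, for all $n$,*
$$g(n)\le h(n)\le\max\Big\{\max_{i\le n}\big(g(i)+n-i\big),\ \ \Phi\big(g(n+1)/2\big)+n\Big\}.$$
*The upper bound is witnessed by a conservative and strongly consistent classifier, which is computable if $g$ is.*

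*Proof.* For $i\ge1$, use the system of $\alpha_i$-thick families on $X_i$, where $\alpha_i=g(i)/2^i$. By Proposition 16(1) and the remark after Definition 12, there is a position $Q_i$ with $\rho_{X_i}(Q_i)=g(i)-1$. Take the associated class. The lower bound is Proposition 13(4).

We define the classifier on a task $S$. Optimal hypotheses are chosen first in some fixed effective order.

- Before any datum has appeared, it outputs $\emptyset$, unless $S$ is a nonempty subset of some block $i$. In that case it outputs a hypothesis optimal for $Q_i$ and $S\cap X_i$, together with the root of the block if the root is in $S$.
- On nonempty admissible data $D$ in block $i$, it outputs $q\cup([v(D)]\cap S)$. Here $q$ is the intersection of the previous output with $X_i$, if this belongs to $P(D)|(S\cap X_i)$. Otherwise $q$ is optimal for $P(D)$ and $S\cap X_i$.
- On inadmissible data, it repeats its previous output.

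By Proposition 13, the classifier is consistent and succeeds. If $g$ is computable, then the $Q_i$ can be found by finite search, and the classifier is computable.

It gives up an output only if that output contains an element of another block, omits a member of $[v(D)]\cap S$, or meets $X_i$ in a set outside $P(D)|(S\cap X_i)$. In each case the output is refuted, so the classifier is conservative.

On a given sequence with nonempty admissible content $D$ in block $i$, all tasks that include $X_i\cup X_{i+1}$ lead to the same $q$. The outputs for these tasks are restrictions of the finite language $q\cup[v(D)]$, which includes $D$. On empty content, all tasks that include $X_1\cup X_2$ receive the output $\emptyset$. So the classifier is strongly consistent.

It remains to count mind changes. Let $|S|=n$, let the target lie in block $i$, and put $S'=S\cap X_i$, $s=|S'|$ and $\rho=\rho_{S'}(Q_i)$.

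- If $S$ lies in block $i$, then $q$ changes at most $\rho$ times, and the set of nodes in the output changes at most $n-s$ times.
- If $S$ is a nonempty subset of another block, then there is at most one mind change, and $n-s\ge1$.
- Otherwise the first output is $\emptyset$, and $q$ changes at most $\rho+1$ times. As $S$ has an element outside block $i$, the set of nodes changes at most $n-s-1$ times.

So there are at most $\rho+n-s$ mind changes. If $s=i$, then $\rho+1=g(i)$, which gives the first term of the maximum. If $s<i$, then $\alpha_i2^s\le g(s+1)/2\le g(n+1)/2$ because $g$ is moderate, and Proposition 16(2) gives the second term. $\square$

The first two parts of the following corollary describe the superlinear costs. The third shows that the hypothesis $m(d)<d$ of Theorem 10 cannot be weakened to $m(d)\le d$.

**Corollary 18.**

1. *For every moderate $g$, some class satisfies $g(n)\le h(n)\le g(n)+3\sqrt{g(n)}+n$ for all $n$. Hence a function $f$ with $f(n)/n\to\infty$ is asymptotically equal to the cost of a class iff it is asymptotically equal to a moderate function.*
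2. *If $g$ is moderate and strictly increasing, $g(n)/n\to\infty$ and $\limsup g(n+1)/g(n)<2$, then some class satisfies $h(n)=g(n)$ for almost all $n$.*
3. *For every $d\ge2$, some class satisfies $m(d)=d$ and $m(n)\ge2^{n-d}-1$ for all $n\ge d$.*

*Proof.* We apply Theorem 17. Part 1 follows from $g(n+1)/2\le g(n)$ and Proposition 3. In part 2, the first term of the maximum equals $g(n)$, and the second is eventually smaller than $g(n)$. For part 3, take $g(n)=2^{\max\{0,n-d\}}$. At $n=d$ both terms equal $d+1$, so $m(d)\le d$. Equality follows from Theorem 10, since the cost is exponential. $\square$

Because of the additive term $n$, Theorem 17 says little about sublinear functions. For these, a simpler game and a more careful treatment of the nodes reduce the error to a logarithm. By Theorem 11, an error of this order cannot be avoided in general.

**Theorem 19.** *Let $f:\mathbb N\to\mathbb N$ satisfy $f(0)=0$ and $f(n)\le f(n+1)\le f(n)+1$ for all $n$. Then there is a finitely learnable class of finite languages with*
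$$f(n)-1\le m(n)\le f(n)+\log_2n+5\qquad\text{for all }n\ge1.$$
*The upper bound is witnessed by a consistent and conservative classifier, which is computable if $f$ is.*

*Proof.* For $i\ge1$, the positions are the nonempty families of one-element subsets of $X_i$ that have exactly one member or at least $i-f(i)$ members. Let $Q_i$ consist of all one-element subsets, and take the associated class. On the task $X_i$, the opponent can remove the proposed set $\min\{f(i),i-1\}$ times. Since $f(i)\le i$, this gives the lower bound.

Let $S'\subseteq X_i$ have size $s$. If $s<i$, the player first proposes $\emptyset$. Once this is refuted, or from the start if $s=i$, the position has at most $s$ members. Each further refutation lowers this number, which stays at least $i-f(i)$ until it becomes $1$. As $s-i+f(i)\le f(s)$, we obtain $\rho_{S'}(Q_i)\le f(s)+2$.

On a task $S$ of size $n$, the classifier starts with $\emptyset$ and keeps each hypothesis until it is refuted. Suppose that it needs a new hypothesis on data $D$ in block $i$. Let $U$ be the set of nodes in $S$ that are open at $D$.

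If $U\neq\emptyset$, it takes a longest node $w$ that is a prefix of more than half of the members of $U$. Such a node exists, since $v(D)$ is a prefix of all of them, and $D+w$ is admissible. It outputs $L\cap S$ for some $L\in\mathcal L$ that includes $D+w$.

Suppose that $D'$ refutes this hypothesis. Then either $D'\cap X_i\neq D\cap X_i$, or $v(D')$ is not a prefix of $w$. The first event happens at most once, because each language has only one element in $X_i$. In the second event, $v(D')$ properly extends $w$ or is incomparable with it, so at most half of $U$ remains open. Hence at most $\log_2n+2$ hypotheses of this kind are refuted.

If $U=\emptyset$, it outputs $q\cup([v(D)]\cap S)$, where $q$ is optimal for $P(D)$ and $S\cap X_i$. The set $[v(D)]\cap S$ no longer changes. By Proposition 13(3), each refutation now lowers $\rho_{S\cap X_i}(P(D))$, and so there are at most $f(n)+2$ of them.

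Adding one for the initial hypothesis gives the bound. If $f$ is computable, then all choices can be made effectively, by the remark after Proposition 13. $\square$

Together, these results determine which regular growth rates occur.

**Corollary 20.** *Let $f:\mathbb N\to[1,\infty)$ be such that $f(n)$, $f(n)/n$ and $f(n)/2^n$ are eventually monotone. Some class has $h(n)=\Theta(f(n))$ iff either $f$ is bounded, or $f(n)=\Omega(\log n)$ and $f(n)=O(2^n)$.*

*Proof.* The condition is necessary by Proposition 3 and Theorem 11. If $f$ is bounded, a class with one member will do. Otherwise, choose $n_0\ge1$ from which the three sequences are monotone. Then $f$ is nondecreasing from $n_0$ on. Put $f_0(n)=f(\max\{n,n_0\})$.

If $f(n)/n$ is nonincreasing from $n_0$ on, then $f(n+1)-f(n)\le c$ for $n\ge n_0$, where $c=f(n_0)/n_0$. Apply Theorem 19 to $\lfloor(f_0(n)-f(n_0))/c\rfloor$.

Otherwise $f(n)=\Omega(n)$, and we apply Corollary 18(1). If $f(n)/2^n$ is nonincreasing from $n_0$ on, take the moderate function $g(n)=\lceil f_0(n)/f(n_0)\rceil$. If it is nondecreasing, then $f(n)=\Theta(2^n)$, and we take $g(n)=2^n$. $\square$

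## 6 Conclusion

We have studied how many mind changes consistency can force when computability is set aside. The value $2^n-1$ found in [JMS13] is the top of a range that contains every regular rate from $\log n$ upwards, and no unbounded rate below it. Small tasks constrain large ones at a sharp threshold. Fewer than $d$ mind changes on all tasks of one size $d\geq 2$ give the optimal order $n^{d-2}+\log n$, whereas $d$ mind changes still allow exponential growth.

Two finer questions remain open. For $d\ge3$, Theorems 10 and 14 differ by a factor of two in the leading coefficient. We also do not know whether the square root term in Corollary 18(1) is needed.

## References

[BCGS02] José L. Balcázar, Jorge Castro, David Guijarro and Hans-Ulrich Simon. The consistency dimension and distribution-dependent learning from queries. *Theoretical Computer Science*, 288(2):197–215, 2002.

[Gol67] E. Mark Gold. Language identification in the limit. *Information and Control*, 10(5):447–474, 1967.

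[Har60] Theodore E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

[HLM21] Steve Hanneke, Roi Livni and Shay Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In *Conference on Learning Theory*, 2021. arXiv:2102.01646.

[HMS23] Steve Hanneke, Shay Moran and Jonathan Shafer. A trichotomy for transductive online learning. In *Advances in Neural Information Processing Systems*, 2023. arXiv:2311.06428.

[JMS13] Sanjay Jain, Eric Martin and Frank Stephan. Learning and classifying. *Theoretical Computer Science*, 482:73–85, 2013. Conference version in *Algorithmic Learning Theory*, 2011. Theorem numbers refer to the authors' full manuscript.

[Kle66] Daniel J. Kleitman. Families of non-disjoint subsets. *Journal of Combinatorial Theory*, 1:153–155, 1966.

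[Lit88] Nick Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[LS06] Wei Luo and Oliver Schulte. Mind change efficient learning. *Information and Computation*, 204(6):989–1011, 2006.

[Sau72] Norbert Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

[She72] Saharon Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41:247–261, 1972.
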